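# How Hard Is It to Defer Well? Quasi-Polynomial Algorithms for Linear Classifiers and Rejectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A deferral system pairs a classifier with a rejector that passes some inputs to a human. Finding a good linear pair is NP-hard, even when a pair with zero error exists. We show that for a broad class of feature distributions the complexity of the problem is quasi-polynomial. For every fixed $c>0$, our algorithm uses polynomially many examples, runs in time $\exp(\operatorname{polylog}(d/\varepsilon))$, and returns a *linear* classifier and a *linear* rejector with loss at most $(1+c)\,\mathrm{OPT}+\varepsilon$. The labels and the human are arbitrary, and no margin is needed. The class contains all log-concave distributions, the uniform distribution on the Boolean cube, and bounded-degree high-temperature Ising models. The result extends to several classes and experts, to intersections of halfspaces, and to all oblique decision trees of fixed size. We also prove that quasi-polynomial time is necessary under the randomized Exponential Time Hypothesis, even when $\mathrm{OPT}=0$.

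## 1 Introduction

When a model works alongside a human expert, someone must decide which of the two handles each case. In *learning to defer*, this decision is made by a rejector that is trained together with the classifier. Mozannar et al. (2023) argued for making both components linear: the result is easy to inspect and can sit on top of a pretrained representation. They called this problem learning with deferral using halfspaces (LWD-H).

**Limits of Existing Methods.** Mozannar et al. proved that, unless $NP=RP$, no polynomial-time algorithm finds a linear pair with error bounded below $1/2$, even if a perfect pair exists. They offered a mixed integer program, which is exact but has no subexponential time bound, and a nonconvex surrogate, which has no optimization guarantee. They left open when such objectives can be minimized efficiently and what can be guaranteed without realizability. We address both questions for the system loss itself.

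**Why Good Features Do Not Obviously Help.** Suppose that the features are Gaussian. The human may still err on any subset of the inputs, so the examples that constrain each halfspace need not look Gaussian. Recent algorithms handle such reweighted distributions by partitioning and boosting. They output large ensembles, and so give up the linear form that motivated LWD-H. To our knowledge, previous algorithms that output two halfspaces and tolerate arbitrary labels need time exponential in a power of $1/\varepsilon$, even for Gaussian features.

**Our Approach.** We construct a quasi-polynomial list of subspaces of polylogarithmic dimension. One of them contains the weight vectors of a nearly optimal pair, and inside each we can afford exact minimization.

We do not try to recover the optimal weights. We enlarge a subspace until their remaining components act on the data like independent Gaussian noise. We then show that this noise can be replaced by a change of thresholds, at a multiplicative cost of $1+c$.

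Section 3 sets up the problem, Section 4 gives the lower bound, and Sections 5 and 6 give the algorithm and its analysis. Our contributions are:

- **An approximation scheme.** We find a linear deferral rule with loss $(1+c)\mathrm{OPT}+\varepsilon$ in quasi-polynomial time (Theorem 2). One assumption covers continuous, discrete and dependent features.
- **A quasi-polynomial lower bound.** Under the same assumption, polynomial time is impossible unless the randomized Exponential Time Hypothesis fails (Theorem 1).
- **Proper learning beyond deferral.** The scheme properly learns intersections of a fixed number of halfspaces, multiclass linear classifiers, and oblique decision trees of fixed size.

## 2 Related Work

Much of the theory of deferral concerns surrogate losses. Mao et al. (2024) obtained surrogates that are both Bayes-consistent and realizable-consistent. Such results describe global minimizers and do not bound the time needed to find one.

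LWD-H contains the problem of learning an intersection of two halfspaces, which is hard for proper learners (Khot and Saket, 2011). Without distributional assumptions, improper learning in the realizable case takes time $2^{O(\sqrt d)}$ (Lu, 2026, sharpening Alman et al., 2026). With noiseless labels, efficient algorithms are known for Gaussian features, and for log-concave features when the halfspaces pass through the mean (Vempala, 2010a,b). On the uniform cube, Klivans et al. (2004) learn improperly in time $d^{O(1/\varepsilon^2)}$.

With arbitrary labels, approximation schemes for one halfspace under spherical or Gaussian features are due to Daniely (2015) and, in proper form, Diakonikolas et al. (2021). For one halfspace on the cube, see Chandrasekaran et al. (2025) and arXiv:2612.31815.

Two lines of work are closest to ours. Tikhonov and Vasilyan (2026) properly learn functions of halfspaces under Gaussian features to error $\mathrm{OPT}+\varepsilon$, in time exponential in a power of $1/\varepsilon$. Diakonikolas, Iakovidis, Kane and Ma (2026) obtain $(1+c)\mathrm{OPT}+\varepsilon$ under reweighted Gaussians, building on a log-concave result of Diakonikolas, Kane and Ma (2026). Their running time is polynomial in $d$, which is better than ours, and quasi-polynomial in $1/\varepsilon$. Their hypotheses are improper and their features are continuous.

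We borrow several tools. Growing a subspace from conditional moments appears in Chen et al. (2021) and Diakonikolas et al. (2025). Iterating a Poincaré inequality to control moment tensors follows Kothari et al. (2018) and Liu and Li (2022). The random tensor contraction is from Ma et al. (2016). Our filter adapts Dunagan and Vempala (2004) and Diakonikolas et al. (2016). The first step of Lemma 4 is a Minkowski-type partition, as in Aurenhammer et al. (1998).

## 3 Linear Deferral Rules: Problem Setup

A **template** is a fixed rooted tree with $k$ edges. A **linear rule** $s$ gives each edge $i$ a score $s_i(x)=\langle w_i,x\rangle+\theta_i$ on $\mathbb R^d$. An input starts at the root and repeatedly follows the outgoing edge of highest score, with ties broken in a fixed order.

An example is a pair $(X,\ell)$, where $\ell$ assigns a cost in $[0,1]$ to each leaf. The loss $L(s)$ is the expected cost of the leaf reached by $X$. We write $\mathrm{OPT}=\inf_s L(s)$, and $\hat L$ for the training loss on $n$ independent examples.

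For LWD-H, the root chooses between deferring and predicting, and a second node chooses a label. The deferral leaf costs 1 if the human is wrong, and a label leaf costs 1 if that label is wrong. Further children model more classes or experts, and fractional costs model consultation fees. A chain of binary nodes models an intersection of halfspaces.

**Features.** We place no restriction on the law of $\ell$ given $X$. Recall that a random vector $Z$ has Poincaré constant at most $P$ if $\operatorname{Var}f(Z)\le P\,\mathbb E\|\nabla f(Z)\|^2$ for all locally Lipschitz $f$.

**Assumption 1 (Regular features).** For some $A,P\ge1$, the law of $X$ is at most $A\mu$, where $X_0\sim\mu$ satisfies:

1. $\|\mathbb EX_0\|\le1$ and $\|\operatorname{Cov}X_0-I\|_F\le1$.
2. $X_0+N$ has Poincaré constant at most $P$, for some independent centered Gaussian $N$, possibly zero.

The learner knows $A$ and $P$, but not $\mu$. The noise $N$ appears only in the analysis, so the features may be discrete. The factor $A$ permits selection bias, such as conditioning on any event of probability $1/A$.

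**Proposition 1.** *After whitening with polynomially many unlabeled examples, the following distributions satisfy Assumption 1 with $A=1$, with high probability.*

- *(a) Every log-concave distribution, with $P=O(\log 2d)$.*
- *(b) Independent coordinates in $[-\sqrt\beta,\sqrt\beta]$ with variances at least $1/\beta$, with $P=O(\beta^2)$.*
- *(c) Every distribution on $\{\pm1\}^d$ with covariance at least $I/\beta$, all of whose exponential tilts have covariance at most $\beta I$, with $P=O(\beta^2)$.*

*Case (c), with constant $\beta$, includes Ising models $\propto\exp(\frac12x^\top Jx+h^\top x)$ with bounded degree, bounded entries, and $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\Omega(1)$.*

**Conventions.** Put $\Lambda=P+\log(2dA/\varepsilon)$. Implied constants may depend on $k$ and $c$. For upper bounds we count real arithmetic operations, and treat Gaussian sampling and symmetric eigendecomposition as primitives of polynomial cost. Full proofs are in the Appendix.

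## 4 Computational Complexity with Regular Features

Regular features do not make LWD-H solvable in polynomial time. We use the randomized Exponential Time Hypothesis (ETH). It implies that 3-coloring a graph on $v$ vertices has no randomized $2^{o(v)}$-time algorithm (Impagliazzo et al., 2001).

**Theorem 1.** *Assume randomized ETH. Let $\mu$ be uniform on $\{-2,\dots,2\}^d$, rescaled to unit variance, and let $M=dA/\varepsilon$. In each of the following settings, no algorithm with running time $M^{o(\log M)}$ returns a linear rule of loss at most $\varepsilon$, with probability $2/3$, on all instances with $\mathrm{OPT}=0$:*

- *(a) LWD-H with binary labels and feature law at most $A\mu$.*
- *(b) Deferral to two experts with feature law exactly $\mu$.*

*Proof sketch.* If the labeled points are symmetric about a positive origin, any consistent intersection of two halfspaces yields a consistent slab. Each weight of the slab can store the coloring of $m$ vertices, and negative examples can forbid any chosen values of a sum of two weights. A graph on $m^2$ vertices therefore fits in dimension $O(m)$. ∎

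These instances have only $M^{O(1)}$ possible inputs, so a lookup table learns them in polynomial time. The extra cost comes entirely from requiring linear output.

## 5 Reduction to Low-Dimensional Exact Problems

**Theorem 2 (Main result).** *Fix a template and $c\in(0,1]$. Under Assumption 1, there is an algorithm that draws $(dAP/\varepsilon)^{O(1)}$ examples, runs in time $\exp(\Lambda^{O(1)})$, and with probability at least $0.9$ returns a linear rule $\hat s$ on the same template with*
$$L(\hat s)\le(1+c)\,\mathrm{OPT}+\varepsilon .$$

For the distributions of Proposition 1 with constant $\beta$, the time is $\exp(\operatorname{polylog}(d/\varepsilon))$. Under subexponential hardness of Learning with Errors, such a bound is impossible for $c=0$, even for one halfspace with Gaussian features (Diakonikolas et al., 2023).

**Regularity of the Sample.** The *mass* of a set of training examples is its size divided by $n$. For a distribution with cumulant tensors $\kappa_j$, put
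$$\Delta_1=\kappa_1,\qquad \Delta_2=\kappa_2-I,\qquad \Delta_j=\kappa_j\quad(j\ge3).$$
All of these vanish for a standard Gaussian. For a symmetric tensor $T$, let $\|T\|_\flat=\max_{\|u\|=1}\|T(u,\cdot,\dots,\cdot)\|_F$.

The next three lemmas use constants $t\ge4$ and $\delta'\in(0,1)$, and a mass threshold $\rho\ge(\varepsilon/2dA)^{O(1)}$. These are chosen in Section 6.2.

**Lemma 1.** *There is $B=\Lambda^{O(1)}$, $B\ge1$, such that the following hold with probability $0.97$ for a large enough $n=(dAP/\varepsilon)^{O(1)}$. The average of $\|x\|^2$ over the sample is at most $H=300Ad$. For every choice of weights in $[0,1]$ with average at least $\rho/8$, the weighted sample distribution satisfies*
$$\|\Delta_1\|\le B,\qquad\|\Delta_2\|_F\le B,\qquad\|\Delta_j\|_\flat\le B\quad(3\le j\le t).$$

We assume this event from now on.

**Finding Non-Gaussian Directions.** The first subroutine finds a vector correlated with any direction in which a subset of the sample is not Gaussian. Put $\tau=\sqrt{\delta'^3/(128B^3)}$.

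**Lemma 2.** *Given a set $E$ of mass at least $\rho/4$ and $\zeta\in(0,1/2)$, one can compute a random list $\mathrm{Dir}(E)$ of unit vectors in time $\exp(\Lambda^{O(1)})\log(1/\zeta)$ with the following property. Fix $v$ with $\|v\|\le1$, and suppose that $|\Delta_j(v,\dots,v)|>\delta'$ on $E$ for some $j\le t$. Then, with probability at least $1-\zeta$, some $f\in\mathrm{Dir}(E)$ has $|\langle v,f\rangle|\ge\tau$.*

**Skipping Empty Scales.** With discrete features, many examples can lie exponentially close to a decision boundary. Small improvements would take too long to reach that scale. The second subroutine reaches it in one step. Put $\alpha=10^{-7}B^{-2}$.

**Lemma 3.** *Given a set $E$ of mass at least $\rho/4$, one can compute in polynomial time a list $\mathrm{Thin}(E)$ of at most $n$ subspaces, each of dimension at most $4B^2$, with the following property. If $|\langle w,x\rangle+\theta|\le h$ on all but a $4\alpha$ fraction of $E$, then $\operatorname{dist}(w,V)\le3h$ for some $V\in\mathrm{Thin}(E)$.*

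**The Algorithm.** Call a set of examples *$U$-simple* if it is specified by at most $2k^2$ linear inequalities with normals in the subspace $U$, and optionally by a value of the cost vector.

> 1. Draw the sample and round all costs down to multiples of $\varepsilon$. Set $\mathcal U_0=\{\{0\}\}$.
> 2. For $j=1,\dots,D$, where $D=\Lambda^{O(1)}$, let $\mathcal U_j$ consist of all subspaces
> $$U+\operatorname{span}(f)+V.$$
> Here $U\in\mathcal U_{j-1}$, $f\in\mathrm{Dir}(E)$ and $V\in\mathrm{Thin}(E')\cup\{\{0\}\}$, and $E,E'$ range over the $U$-simple sets of mass at least $\rho/4$.
> 3. For each $U\in\bigcup_j\mathcal U_j$, minimize $\hat L$ exactly over rules with all $w_i\in U$. Return the best rule found.

Every subspace has dimension $\Lambda^{O(1)}$. Listing the $U$-simple sets and carrying out Step 3 both amount to enumerating the faces of a hyperplane arrangement, which takes time $n^{O(\dim U+1)}$. The total time is therefore $\exp(\Lambda^{O(1)})$.

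## 6 Replacing Gaussian Directions by Thresholds

### 6.1 A Multiplicative Rounding Lemma

For an ordered pair $a=(i,j)$ of sibling edges and a family $y$ indexed by edges, write $y_a=y_i-y_j$. There are at most $k^2$ such pairs. For a leaf $\lambda$, let $\Pi_\lambda$ be the set of pairs whose first edge lies on the path to $\lambda$. Score vectors that reach $\lambda$ lie in the convex cone
$$C_\lambda=\{y\in\mathbb R^k:\ y_a\ge0\text{ for all }a\in\Pi_\lambda\}.$$

Suppose that the optimal scores behave like $q+G$, with $q$ known and $G$ Gaussian. The obvious way to remove $G$ is to draw it once and add it to the thresholds. This does not suffice. Our Gaussian approximation has constant additive error, so the optimal rule might entirely avoid a costly leaf that $q+G$ reaches with small probability. We need random thresholds that *never* reach such a leaf.

**Lemma 4.** *For all $k$ and $c\in(0,1]$ there is $\eta>0$ with the following property. For every centered Gaussian $G\in\mathbb R^k$ there is a random vector $b\in\mathbb R^k$ such that, for all $q\in\mathbb R^k$ and all leaves $\lambda$,*
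$$\mathbb P[q+b\in C_\lambda]\le(1+c/4)\,\pi\,\mathbf 1\{\pi\ge\eta\},\qquad\text{where }\pi=\mathbb P[q+G\in C_\lambda].$$

### 6.2 Settled Subspaces

We use the following form of the method of moments.

**Lemma 5.** *For all $k$ and $\delta>0$ there are $t\ge4$ and $\delta'\in(0,1)$ with the following property. Let $v_1,\dots,v_r$ be unit vectors, with $r\le k^2$. Suppose that a finitely supported distribution has $|\Delta_j(v,\dots,v)|\le\delta'$ for all $j\le t$ and all $v=\sum_i\gamma_iv_i$ with $\|\gamma\|_1\le1$. Then the law of $(\langle v_i,x\rangle)_i$ agrees to within $\delta$, on every product of intervals, with its law under a standard Gaussian $x$.*

Take $\eta$ from Lemma 4, put $\delta=c\eta/(4(k^2+1))$, and take $t,\delta'$ from Lemma 5. Set
$$R=\sqrt{H/\varepsilon+1/\delta},\qquad \rho=\frac{\varepsilon}{(1/\varepsilon+1)^k\,(2R/\delta+4)^{k^2}}.$$

Fix a minimizer $s$ of $\hat L$. By slightly perturbing its thresholds, we may assume that no $s_a$ vanishes on the sample. For a subspace $U$, let $e_i$ be the projection of $w_i$ onto $U^\perp$, and write
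$$s_i(x)=u_i(x)+\langle e_i,x\rangle,\qquad \sigma_a=\|e_a\|=\operatorname{dist}(w_a,U).$$

A pair $a$ is *near* at $x$ if $|u_a(x)|\le R\sigma_a$, and *far* otherwise. Pairs with $\sigma_a=0$ are far at every sample point. Partition the sample into **cells** according to:

- the cost vector;
- which pairs are near;
- the value $\lfloor u_a/(\delta\sigma_a)\rfloor$ for each near pair;
- the sign of $u_a$ for each far pair.

Every cell is $U$-simple. A cell is *heavy* if its mass is at least $\rho$. The other cells have total mass at most $\varepsilon$.

**Definition 1.** $U$ is **settled** if, on every heavy cell, the vectors $e_a/\sigma_a$ of the near pairs satisfy the hypothesis of Lemma 5.

### 6.3 Theoretical Guarantees

**Proposition 2.** *If $U$ is settled, then some rule with all weight vectors in $U$ has training loss at most $(1+c)\hat L(s)+O(\varepsilon)$.*

**Proposition 3.** *For a suitable $D=\Lambda^{O(1)}$, the algorithm generates a settled subspace with probability at least $0.99$.*

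*Proof of Theorem 2.* By Lemma 1 and the two propositions, $\hat L(\hat s)\le(1+c)\min\hat L+O(\varepsilon)$ with probability at least $0.96$. Rounding the costs changes every loss by at most $\varepsilon$. The inputs sent to a given leaf form an intersection of at most $k$ halfspaces, and these sets have VC dimension $O(d)$. Hence, with polynomially many examples, $\hat L$ and $L$ are uniformly within $O(\varepsilon)$ with probability $0.99$. Rescaling $\varepsilon$ gives the error bound. The running time was bounded in Section 5. ∎

## 7 Conclusion

With regular features, a nearly optimal linear classifier and rejector can be found in quasi-polynomial time, however the human behaves. Under randomized ETH, this cannot be improved to polynomial time.

The two bounds match in kind but not in exponent. The lower bound is $\exp(\Omega(\log^2 M))$, while the power of the logarithm in Theorem 2 grows very quickly with $k$ and $1/c$. The algorithm is not meant to be run as written. It remains open whether polynomial time is possible for Gaussian features, and whether gradient methods on a surrogate can achieve a similar guarantee. Our results do not settle distribution-free improper learning.

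## References

- Alman, Patel, Servedio (2026). Learning functions of halfspaces. arXiv:2603.08700.
- Aurenhammer, Hoffmann, Aronov (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica*.
- Brascamp, Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Chandrasekaran, Klivans, Stavropoulos, Vasilyan (2025). A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube. arXiv:2511.07244.
- Chen, Klivans, Meka (2021). Learning deep ReLU networks is fixed-parameter tractable. *FOCS*.
- Daniely (2015). A PTAS for agnostically learning halfspaces. *COLT*.
- Diakonikolas, Iakovidis, Kane, Ma (2026). Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.
- Diakonikolas, Iakovidis, Kane, Zarifis (2025). Robust learning of multi-index models via iterative subspace approximation. *FOCS*.
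- Diakonikolas, Kamath, Kane, Li, Moitra, Stewart (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.
- Diakonikolas, Kane, Kontonis, Tzamos, Zarifis (2021). Agnostic proper learning of halfspaces under Gaussian marginals. arXiv:2102.05629.
- Diakonikolas, Kane, Ma (2026). *FOCS*; cited as described in arXiv:2611.05264.
- Diakonikolas, Kane, Ren (2023). Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*.
- Dunagan, Vempala (2004). Optimal outlier removal in high-dimensional spaces. *JCSS*.
- Eldan, Koehler, Zeitouni (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *PTRF*.
- Impagliazzo, Paturi, Zane (2001). Which problems have strongly exponential complexity? *JCSS*.
- Khot, Saket (2011). On the hardness of learning intersections of two halfspaces. *JCSS*.
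- Klartag (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.
- Klivans, O'Donnell, Servedio (2004). Learning intersections and thresholds of halfspaces. *JCSS*.
- Kothari, Steinhardt, Steurer (2018). Robust moment estimation and improved clustering via sum of squares. *STOC*.
- Liu, Li (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- Lu (2026). Learning intersections of two halfspaces. arXiv:2612.19653.
- Ma, Shi, Steurer (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.
- Mao, Mohri, Zhong (2024). Realizable $H$-consistent and Bayes-consistent loss functions for learning to defer. arXiv:2407.13732.
- Mozannar, Lang, Wei, Sattigeri, Das, Sontag (2023). Who should predict? Exact algorithms for learning to defer to humans. arXiv:2301.06197.
- *Near-optimal robust learning of halfspaces over the hypercube* (2026). arXiv:2612.31815.
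- Tikhonov, Vasilyan (2026). Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594.
- Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- Vempala (2010a). Learning convex concepts from Gaussian distributions with PCA. *FOCS*.
- Vempala (2010b). A random-sampling-based algorithm for learning intersections of halfspaces. *JACM*.

## Appendix A Deferred Proofs

### A.1 Section 3 (Features)

**Proof of Proposition 1.** First consider exact whitening. For (a), restrict to the affine hull of the support. An isotropic log-concave law has Poincaré constant $O(\log 2d)$ (Klartag, 2023).

For (b) and (c), let $Z=X+N$ with $N\sim\mathcal N(0,2\beta I)$. The Hessian of the log-density of $Z$ is
$$-\frac{I}{2\beta}+\frac{\operatorname{Cov}(X\mid Z=z)}{4\beta^2}.$$
In (b) the conditional law is a product measure on the same box. In (c) it is an exponential tilt, because $\|x\|$ is constant on the cube. In both cases its covariance is at most $\beta I$, so the Hessian is at most $-I/(4\beta)$. By Brascamp and Lieb (1976), $Z$ has Poincaré constant at most $4\beta$. Whitening multiplies this by at most $\beta$.

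Fourth moments are polynomially bounded, by (1) below. So polynomially many examples give an approximate whitening that satisfies part 1 of Assumption 1 and at most doubles $P$.

For the Ising models, shift the diagonal of $J$ so that $0\preceq J\preceq(1-\gamma)I$. Eldan et al. (2022) prove, for every external field, that $\gamma\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}(f\mid X_{-i})$. Taking $f$ linear bounds the covariance of every tilt by $I/\gamma$.

For the lower bound, properly color the interaction graph with $O(1)$ colors. Given $v$, some color class carries a constant fraction of $\|v\|^2$. Conditional on the other classes, its coordinates are independent with variances $\Omega(1)$. Hence $\operatorname{Var}\langle v,X\rangle=\Omega(\|v\|^2)$. ∎

### A.2 Section 4 (Hardness)

**Encoding.** Split a graph on $m^2$ vertices into $m$ groups of size $m$. Number the pairs (group, 3-coloring of that group) by $\nu=1,\dots,Q$, where $Q=m3^m$. Give $\nu$ the code $10((2Q+1)\nu^2+\nu)$. The sum of two codes determines $\nu+\nu'$ and $\nu^2+\nu'^2$, and hence $\{\nu,\nu'\}$.

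Let $S_i$ be the set of codes of proper colorings of group $i$. Let $S_{ij}$ be the set of sums of codes of compatible colorings of groups $i\ne j$. Choose $T=2^h$, with $h=O(m)$, at least twice the largest code plus 10.

Use basis vectors $b_0,\dots,b_h,y_1,\dots,y_m,z$, so that $d=O(m)$. Put $\operatorname{val}(b_j)=2^j$ and extend linearly. For $0\le p\le T$, let $[p]$ be the sum of the $b_j$ given by the binary expansion of $p$, and let $[-p]=-[p]$. Label points of $\{-2,\dots,2\}^d$ as follows, with $p$ ranging over the integers in $[-T,T]$.

1. A point in the span of the $b_j$ is positive if $|\operatorname{val}|\le1$, and negative otherwise.
2. The points $\pm(y_i-[p])$ are negative if $\operatorname{dist}(p,S_i)\ge2$.
3. The points $\pm(y_i+y_j-[p])$ are negative if $\operatorname{dist}(p,S_{ij})\ge2$.
4. The points $z\pm y_i$ are positive, and the points $z\pm[T]$ are negative.

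We claim that an intersection of two halfspaces fits these labels if and only if the graph is 3-colorable.

**Completeness.** Given a coloring, let $\operatorname{val}(y_i)$ be the code of its restriction to group $i$, and let $\operatorname{val}(z)=0$. The two inequalities $1+(T/2-1)x_z\pm\frac23\operatorname{val}(x)>0$ fit all four families.

**Soundness.** The origin is positive. After a perturbation and rescaling, the two halfspaces are $1+g_1>0$ and $1+g_2>0$, with $g_1,g_2$ linear and no labeled point on a boundary. Put $g=(g_1-g_2)/2$.

If $x$ and $-x$ are both positive, then $|g(x)|<1$. If both are negative, choose the sign of $x$ so that $g_1(x)+g_2(x)\ge0$. One of these two values is below $-1$, so the other is above 1, and $|g(x)|>1$.

Let $r(p)=g([p])$. Family 1 gives, whenever the arguments are in range,
$$|r(p+1)-r(p)|<1,\qquad|r(p+2)-r(p)|>1,$$
$$|r(p)+r(p')-r(p+p')|<1\quad(p,p'\ge0).$$
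Consecutive values of $r(p+2)-r(p)$ differ by less than 2, so they all have the same sign.

The positive points of family 4 give $|g_l(y_i)|<1+g_l(z)$ for $l=1,2$. In particular $1+g_l(z)>0$, so $z+[T]$ and $z-[T]$ violate different halfspaces. Thus $g_1([T])$ and $g_2([T])$ have opposite signs, and $|g_l([T])|>1+g_l(z)$. It follows that $|g(y_i)|<|r(T)|$.

Since $r$ is odd and moves in steps smaller than 1, some $p$ has $|g(y_i)-r(p)|\le1/2$. By family 2, $p$ is within 1 of a code $a_i\in S_i$. So $|g(y_i)-r(a_i)|<3/2$.

For $a=a_i+a_j$ we obtain $|g(y_i+y_j)-r(a)|<4$. The values $r(a-8)$ and $r(a+8)$ lie on opposite sides of $r(a)$, each at distance more than 4. Hence some $p\in[a-8,a+8]$ has $|g(y_i+y_j)-r(p)|<1$. By family 3, $a$ is within 9 of $S_{ij}$. All codes are multiples of 10, so $a\in S_{ij}$. The codes $a_i$ therefore describe a proper coloring.

**Reduction to Deferral.** Take $\varepsilon=5^{-d}/4$.

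For (a), let $X$ be uniform on the labeled points, so that $A=5^d$ suffices. Let $Y=1$ exactly on the positive points. As in Mozannar et al. (2023), let the human always answer 0. The system then outputs 1 on an intersection of two halfspaces, and every such intersection can occur. Loss at most $\varepsilon$ forces all labels to be fitted.

For (b), let $X$ be uniform on the whole grid. The root chooses among the classifier and two experts.

- On positive points, $Y$ is a fair coin, expert 1 is right and expert 2 is wrong.
- On all other points, $Y=0$ and expert 2 is right. Expert 1 is wrong exactly on the negative points.

The region sent to expert 1 is an arbitrary intersection of two halfspaces. If it fits the labels, the constant classifier 0 gives loss zero. Conversely, loss at most $\varepsilon$ forces this region to fit the labels.

In both cases $M=2^{O(m)}$, and the instance can be built and the output checked in time $2^{O(m)}$. An $M^{o(\log M)}$-time learner would thus decide 3-colorability in time $2^{o(m^2)}$. This proves Theorem 1. ∎

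### A.3 Section 5 (Subroutines)

**Proof of Lemma 1.** Let $Z=X_0+N$. The Poincaré inequality implies that $Z$ has exponential tails.

*Step 1: moments.* Let $F$ be a vector-valued polynomial with $\mathbb EF(Z)=0$, and let $q\ge2$ be a power of two. Write $N_q$ for the $L^q$ norm of $\|F(Z)\|$, and $\Gamma_q$ for that of $\|\nabla F(Z)\|_F$. Then
$$N_q\le2q\sqrt P\,\Gamma_q.\tag{1}$$
Indeed, $N_2\le\sqrt P\,\Gamma_2$. For $q\ge4$, apply the Poincaré inequality to $\|F\|^{q/2}$ and use Hölder's inequality to get
$$N_q^q\le N_{q/2}^q+\tfrac14q^2PN_q^{q-2}\Gamma_q^2.$$
So $N_q\le\max\{q\sqrt P\,\Gamma_q,\ (4/3)^{1/q}N_{q/2}\}$, and iterating gives (1).

Define symmetric tensors $\mathcal A_j(z)$ by
$$\frac{e^{\langle v,z\rangle}}{\mathbb Ee^{\langle v,Z\rangle}}=\sum_{j\ge0}\frac{\langle\mathcal A_j(z),v^{\otimes j}\rangle}{j!}.$$
They have mean zero for $j\ge1$. For symmetric $T$, the gradient of $\langle T,\mathcal A_j\rangle$ is $j\,T(\mathcal A_{j-1},\cdot)$. Applying (1) to successive derivatives gives
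$$\|\langle T,\mathcal A_j(Z)\rangle\|_{L^q}\le j!\,(2q\sqrt P)^j\|T\|_F.\tag{2}$$

*Step 2: population cumulants.* Differentiating $\log\mathbb Ee^{\langle v,Z\rangle}$ in direction $u$ shows that, for $j\ge2$,
$$\kappa_j(Z)(u,\cdot,\dots,\cdot)=\mathbb E[\langle u,Z-\mathbb EZ\rangle\,\mathcal A_{j-1}(Z)].$$
For $j\ge3$ we have $\kappa_j(\mu)=\kappa_j(Z)$. Cauchy–Schwarz and (2) then give $\|\kappa_j(\mu)\|_\flat=O(P^{j/2})$.

Now let $X'\sim\nu\le e^K\mu$, with $K\ge2$. The law of $X'+N$ is at most $e^K$ times that of $Z$. Use (2) with $q\in[K,2K]$. Changing measure costs a factor $e^{K/q}\le e$, so $M_j=\mathbb E\mathcal A_j(X'+N)$ satisfies $\|M_j\|_F=O((K\sqrt P)^j)$. Moreover,
$$\sum_j\frac{\langle M_j,v^{\otimes j}\rangle}{j!}=\frac{\mathbb Ee^{\langle v,X'\rangle}}{\mathbb Ee^{\langle v,X_0\rangle}}.$$
Taking logarithms expresses $\kappa_j(\nu)-\kappa_j(\mu)$ as a fixed combination of symmetrized tensor products of $M_1,\dots,M_j$, of total order $j$. Its Frobenius norm is therefore $O((K\sqrt P)^j)$. Together with part 1 of Assumption 1, this gives the required bounds for $\nu$ whenever $K=O(\Lambda)$.

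*Step 3: the sample.* Let $\phi(x)=(1,x,\dots,x^{\otimes t})$. By (1) and Jensen's inequality, $\mathbb E\|\phi(X)\|^2$ is polynomial in $d,A,P$. The convex set
$$\mathcal Z=\{\mathbb E[\omega(X)\phi(X)]:0\le\omega\le1\}$$
has support function $y\mapsto\mathbb E\langle y,\phi(X)\rangle_+$, and the same formula holds for its empirical analogue. By symmetrization and contraction, the expected supremum over $\|y\|\le1$ of the empirical minus the true support function is at most $2\sqrt{\mathbb E\|\phi\|^2/n}$.

So for any inverse polynomial $\xi$, polynomially many examples place the whole empirical set within $\xi$ of $\mathcal Z$, with probability $0.99$. Sample weights with average at least $\rho/8$ then correspond to some $\omega$ with $\mathbb E\omega\ge\rho/16$. This defines a law $\nu\le(16A/\rho)\mu$.

The moments up to order $t$ of $\nu$ and of the weighted sample are polynomially bounded, and they differ by at most $\xi$ times a polynomial. Cumulants are fixed polynomials in the moments. For small enough $\xi$ they differ by at most 1 in Frobenius norm, and Step 2 applies.

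Finally, $\mathbb E\|X\|^2\le3Ad$, so Markov's inequality gives the bound $H$. ∎

**Proof of Lemma 2.** The list contains $\Delta_1/\|\Delta_1\|$ (if $\Delta_1\neq0$) and an eigenbasis of $\Delta_2$. For $3\le j\le t$, it also contains eigenbases of many independent matrices $W=\Delta_j(g,\cdot,\cdot)$, where $g$ is a standard Gaussian tensor of order $j-2$.

The case $j=1$ follows from $B\tau\le\delta'$. For the others, we use the following observation. Let $S,S'$ be symmetric matrices with $\|S\|_F\le B$ and $\|S'-S\|_{\rm op}\le\delta'/4$. By Weyl's inequality, at most $16B^2/\delta'^2$ eigenvalues of $S'$ exceed $\delta'/2$ in magnitude, and none exceeds $2B$. If $|\langle v,f\rangle|<\tau$ for every $f$ in an eigenbasis of $S'$, then
$$|v^\top Sv|\le\frac{\delta'}4+\frac{\delta'}2+\frac{32B^3\tau^2}{\delta'^2}=\delta'.$$
Taking $S=S'=\Delta_2$ settles $j=2$.

For $j\ge3$, let $\bar v=v/\|v\|$ and $S=\Delta_j(\bar v^{\otimes(j-2)},\cdot,\cdot)$. Then $\|S\|_F\le B$ and $|v^\top Sv|>\delta'$. Write $W=\xi S+W'$, where $\xi=\langle g,\bar v^{\otimes(j-2)}\rangle$ is standard normal and independent of $W'$.

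The bound on $\|\Delta_j\|_\flat$ says that $\mathbb EW^2\preceq B^2I$, and hence $\mathbb EW'^2\preceq B^2I$. A centered symmetric Gaussian matrix satisfies $\mathbb E\|W'\|_{\rm op}\le(2\|\mathbb EW'^2\|_{\rm op}\log 2d)^{1/2}$ (Tropp, 2015). So $\|W'\|_{\rm op}\le B':=2B\sqrt{2\log2d}$ with probability at least $1/2$.

Independently, $\xi\ge4B'/\delta'$ with probability $\exp(-\Lambda^{O(1)})$. When both events occur, the observation applies with $S'=W/\xi$. Repeating $\exp(\Lambda^{O(1)})\log(1/\zeta)$ times proves the lemma. ∎

**Proof of Lemma 3.** Start with weight 1 on each example in $E$. While the total weight is at least $|E|/2$, repeat the following steps.

1. Let $\bar x$ and $\Sigma$ be the weighted mean and covariance. Add to the list the span $V$ of the eigenvectors of $\Sigma$ with eigenvalue at most $1/2$. By Lemma 1, $\dim V\le4B^2$.
2. Let $\Sigma_V$ be the part of $\Sigma$ on $V$, and set $\psi(x)=(x-\bar x)^\top\Sigma_V^{+}(x-\bar x)$. Its weighted mean is at most $4B^2$.
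3. Let $\psi_{\max}$ be the maximum of $\psi$ over examples of positive weight. Stop if it is zero. Otherwise multiply each weight by $1-\psi(x)/\psi_{\max}$.

Each update sets a weight to zero, so the process stops within $n$ rounds.

Let $p(x)=\langle w,x\rangle+\theta$ and $O=\{|p|>h\}$. Suppose that $\operatorname{dist}(w,V)>3h$ in every round. Fix a round, and take expectations and norms under its normalized weights. The set $O$ has probability at most $8\alpha$.

Let $q^2=w^\top\Sigma w$, and let $w_\perp$ be the component of $w$ orthogonal to $V$. Then $\|w_\perp\|^2\le2q^2$, so $h<q/2$. Since $\mathbb Ep^2\ge q^2$,
$$\|p\mathbf 1_O\|_2\ge\sqrt{q^2-h^2}>0.86\,q.$$

Now decompose $p=p(\bar x)+\langle w_\perp,x-\bar x\rangle+\langle w-w_\perp,x-\bar x\rangle$.

- At least half of the weight has $|p|\le h$, so $|p(\bar x)|\le h+\sqrt2q\le2q$.
- By Lemma 1, the second term has fourth moment at most $(B+3(B+1)^2)\|w_\perp\|^4\le52B^2q^4$.
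- By Cauchy–Schwarz, the square of the third term is at most $q^2\psi(x)$ on the support of the weights.

Hölder's inequality gives
$$0.86\,q\le2q\sqrt{8\alpha}+(416\alpha B^2)^{1/4}q+q\sqrt{\mathbb E[\psi\mathbf 1_O]}.$$
The first two terms sum to less than $0.1\,q$, so $\mathbb E[\psi\mathbf 1_O]\ge1/4$.

Thus $\psi_{\max}>0$ in every round, and at least a $1/(16B^2)$ fraction of the weight removed comes from $O$. The total weight ever removed is at most $16B^2\cdot4\alpha|E|<|E|/2$. The process then never stops, which is a contradiction. ∎

### A.4 Section 6 (Rounding and Termination)

**Proof of Lemma 4.**

*Step 1: a constant-factor bound.* We claim that for every integrable random vector $Y\in\mathbb R^k$ there is a point $b$ with
$$\mathbb P[Y-b\in C_\lambda]\ge2^{-k}\quad\text{for every leaf }\lambda.\tag{3}$$

Consider a node with $r$ outgoing edges. The convex function $\mathbb E\max_i(Y_i-b_i)+\frac1r\sum_ib_i$ is unchanged by adding a constant to all $b_i$, and it is coercive on $\sum_i b_i=0$. So it has a minimizer. The one-sided derivative for decreasing $b_i$ is nonnegative there. This says that $i$ attains the maximum, possibly with ties, with probability at least $1/r$.

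Apply this at the root. For each child $i$, condition on $i$ attaining the maximum, and recurse in its subtree. Different nodes use different coordinates, so $b$ is well defined. The product of the out-degrees along any path is at most $2^k$, which proves (3).

For siblings $a=(i,j)$, both $Y_a\ge b_a$ and $Y_a\le b_a$ have positive probability. So $b_a$ lies in every interval that contains $Y_a$ almost surely.

*Step 2: one resolution.* Fix an integer $m\ge2$. For each pair $a$ with $G_a\not\equiv0$, divide the line into $m$ intervals of equal probability under $G_a$. These divisions cut $\mathbb R^k$ into at most $m^{k^2}$ regions. Discard the regions of probability below $m^{-k^2-1}$. Their total probability is at most $1/m$.

For each remaining region $Q$, let $b_Q$ be the point given by Step 1 for the law of $G$ conditioned on $Q$. Fix $q$ and $\lambda$, and put
$$\pi_m=\sum_Q\mathbb P[G\in Q]\,\mathbf 1\{q+b_Q\in C_\lambda\},\qquad\eta_m=2^{-k}m^{-k^2-1}.$$
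The cone $C_\lambda$ is closed under addition. So if $q+b_Q\in C_\lambda$, then (3) gives $\mathbb P[q+G\in C_\lambda\mid Q]\ge2^{-k}$. Hence
$$\pi_m\le2^k\pi,\qquad\text{and}\qquad\pi_m=0\ \text{ if }\pi<\eta_m.\tag{4}$$

If $G\in Q$ and $q+b_Q\in C_\lambda$, but $q+G\notin C_\lambda$, then some nondegenerate $G_a$ lies in an interval whose closure contains $-q_a$. There are at most two such intervals for each $a$, so
$$\pi_m\le\pi+2k^2/m.\tag{5}$$

*Step 3: a random resolution.* Let $\gamma=c/16$ and $J=\lceil2^k/\gamma\rceil$. Choose $m_1<\dots<m_J$ with $m_1\ge1/\gamma$ and $2k^2/m_{j+1}\le\gamma\eta_{m_j}$. Put $\eta=\eta_{m_J}$.

Draw $j$ uniformly from $\{1,\dots,J\}$. Then draw a remaining region $Q$ at resolution $m_j$, in proportion to its probability, and set $b=b_Q$.

If $\pi<\eta$, every $\pi_{m_j}$ is zero. Otherwise, let $j$ be the first index with $\pi\ge\eta_{m_j}$. By (4), earlier indices contribute zero and index $j$ contributes at most $2^k\pi$. By (5), each later index contributes at most $(1+\gamma)\pi$. Therefore
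$$\mathbb P[q+b\in C_\lambda]\le\frac{1+2\gamma}{1-\gamma}\,\pi\le(1+c/4)\pi.\qquad∎$$

**Proof of Lemma 5.** Otherwise there is a sequence of counterexamples with $t\to\infty$ and $\delta'\to0$. Along a subsequence, $r$ is constant and the Gram matrices of the $v_i$ converge to a matrix $\Gamma$ with unit diagonal.

The cumulants of every linear combination of the $\langle v_i,x\rangle$ converge to their values under $\mathcal N(0,\Gamma)$. By the method of moments and the Cramér–Wold theorem, the joint laws converge weakly to $\mathcal N(0,\Gamma)$. So do the comparison Gaussians. The limit has continuous marginals, so both convergences are uniform over products of intervals. This is a contradiction. ∎

**Proof of Proposition 2.** Let $G_i=\langle e_i,g\rangle$ for a standard Gaussian $g$, and take $b$ from Lemma 4. We bound the expected training loss of the rule $u+b$, whose weight vectors lie in $U$.

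Fix a heavy cell $E$. Let $f_\lambda$ be the fraction of $E$ on which $s_a>0$ for every near $a\in\Pi_\lambda$ and $u_a>0$ for every far $a\in\Pi_\lambda$. Each example counts toward at most one leaf. For $x\in E$, put $\pi_\lambda(x)=\mathbb P[u(x)+G\in C_\lambda]$. We claim that
$$\pi_\lambda(x)\le f_\lambda+(k^2+1)\delta.\tag{6}$$

If some far $a\in\Pi_\lambda$ has $u_a<0$ on $E$, then Chebyshev's inequality gives $\pi_\lambda(x)\le R^{-2}\le\delta$.

Otherwise, keep only the near constraints and tighten each to $G_a>-u_a(x)+\delta\sigma_a$. Tightening loses probability at most $k^2\delta$. Since $U$ is settled, Lemma 5 lets us replace $G_a$ by $\langle e_a,x'\rangle$, with $x'$ uniform in $E$, at a further loss of $\delta$. As $|u_a(x')-u_a(x)|\le\delta\sigma_a$, the tightened constraints imply $s_a(x')>0$. This proves (6).

Recall that $(k^2+1)\delta=c\eta/4$. So whenever $\pi_\lambda(x)\ge\eta$, inequality (6) gives $\pi_\lambda(x)\le f_\lambda/(1-c/4)$. Lemma 4 now yields, for every $x\in E$ and every leaf $\lambda$,
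$$\mathbb P_b[\,u+b\text{ sends }x\text{ to }\lambda\,]\le\frac{1+c/4}{1-c/4}\,f_\lambda\le(1+c)f_\lambda .$$

An example counts toward the leaf chosen by $s$ unless $|\langle e_a,x\rangle|>R\sigma_a$ for some $a$. Such examples have mass at most $k^2H/R^2\le k^2\varepsilon$. Costs are constant on each cell, and the cells that are not heavy have total mass at most $\varepsilon$. Summing over cells and leaves gives
$$\mathbb E_b\hat L(u+b)\le(1+c)\bigl(\hat L(s)+k^2\varepsilon\bigr)+\varepsilon.$$
Some value of $b$ attains this bound. ∎

**Proof of Proposition 3.** Put $R'=\max\{R,\sqrt{8H/(\alpha\rho)}\}$. Let $F_a(h)$ be the mass of $\{|s_a|\le h\}$, and define the potential
$$\Phi_a(U)=F_a(2R'\sigma_a).$$
Both $\sigma_a$ and $\Phi_a$ are nonincreasing as $U$ grows. Given an unsettled $U$, we select one of the subspaces generated from it.

*Choosing $f$.* Some heavy cell $E$ violates the hypothesis of Lemma 5, at a vector $v=\sum\gamma_ae_a/\sigma_a$ with $\|\gamma\|_1\le1$. This vector is fixed before $\mathrm{Dir}(E)$ is drawn. By Lemma 2, with probability $1-\zeta$ there are $f\in\mathrm{Dir}(E)$ and a near pair $a$ with $|\langle e_a,f\rangle|\ge\tau\sigma_a$. Adding $f$ multiplies $\sigma_a$ by at most $\sqrt{1-\tau^2}$. We *charge* this step to $a$.

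*Choosing $V$.* Evaluate all quantities at $U$, and let $r=R'\sigma_a$. Call an example exceptional if $|\langle e_a,x\rangle|>r/2$. Exceptional examples have mass at most $4H/R'^2\le\alpha\rho/2$. Every other example in $E$ has $|s_a|\le2r$, so
$$\Phi_a\ge\rho/2.\tag{7}$$
In particular, the exceptional mass is at most $\alpha\Phi_a$.

Let $h$ be the least number with $F_a(h)\ge(1-\alpha)\Phi_a$. It is positive, because $s_a$ does not vanish on the sample. If $h>r/2$, then $\sigma_a\le h$, and we take $V=\{0\}$.

Otherwise consider the $U$-simple set $E'=\{|u_a|\le r\}$. It contains every nonexceptional example with $|s_a|\le h$, so its mass is at least $(1-2\alpha)\Phi_a\ge\Phi_a/2\ge\rho/4$. An example in $E'$ with $|s_a|>h$ is either exceptional or has $h<|s_a|\le2r$. These examples have mass at most $2\alpha\Phi_a$, which is at most a $4\alpha$ fraction of $E'$. Lemma 3 therefore supplies $V\in\mathrm{Thin}(E')$ with $\operatorname{dist}(w_a,V)\le3h$.

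In both cases, the subspace $U+\operatorname{span}(f)+V$ has $\sigma_a\le3h$.

*Counting steps.* After $D_0=\lceil2\tau^{-2}\log(7R')\rceil$ further steps charged to $a$, we have $2R'\sigma_a<h$. By the minimality of $h$, the potential $\Phi_a$ has then been multiplied by at most $1-\alpha$.

By (7), no step is charged to $a$ once $\Phi_a<\rho/2$. The selected path therefore reaches a settled subspace within
$$D=k^2(D_0+1)\bigl(1+\lceil\alpha^{-1}\log(2/\rho)\rceil\bigr)=\Lambda^{O(1)}$$
steps. Taking $\zeta=1/(100D)$, all the uses of Lemma 2 along this path succeed with probability at least $0.99$. ∎
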